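# Uncertainty of Information as a Scheduling Signal: Competitive Ratios Without Planning Under Channel Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor polls independent $N$-state Markov sources over erasure channels to minimize their total uncertainty of information (UoI), the entropy of its beliefs. The known index policies for this problem plan ahead with the transition matrices. We ask whether it suffices to react to the UoI itself. A scheduler that is not given the transition matrices receives $sm$ channels, for an integer $s\ge3$, and is compared with the optimal policy on $m$ channels. Let $\Delta=\log N/(s^2\log s)$. For the discounted cost, the best worst-case ratio is $\Theta(1+\Delta)$ if the scheduler sees the beliefs. It is $2^{\Theta(\Delta)}$, up to constant factors, if the scheduler sees only the UoIs and polls sources of equal current UoI with equal probability. For fixed $s$, these ratios are logarithmic and polynomial in $N$, respectively. Without the symmetry condition, the ratio of UoI-based schedulers still exceeds every power of $\log N$. The upper bounds are attained by memoryless proportional policies, and they also hold for every finite horizon and for the average cost.

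## I. Introduction

Uncertainty of information measures the freshness of a Markov source by the entropy of its current state given the last delivered sample [1], [2]. Chen and Liew [1] formulated minimum-UoI scheduling of finite-state sources as a restless bandit and proposed the gain index policy. Computing the indices takes a dynamic program for each source, so the future dynamics must be known and the state space must be small. Computing the current UoI takes only one filtering step per slot. It is therefore natural to ask whether the UoI is itself a good signal to schedule on.

The obvious rule is the myopic baseline of [1], which polls the sources of largest UoI. This rule fails because a few unpredictable sources can occupy every channel forever. Randomization removes that defect, but a second one remains.

Consider two sources. The first has just tossed a fair coin. The second earlier tossed a coin of bias $0.05$, and it has now jumped to one of $2^{14}$ random states if that coin showed heads. Both have a UoI of about one bit. A planner that read the earlier coin, when the UoI was only $0.29$ bits, can ignore the second source 19 times out of 20. A scheduler that missed the coin cannot tell the two sources apart by their current UoIs. It spends polls on sources of the second kind and so misses new coins of the first kind. This paper determines how far this effect can compound.

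### A. Literature Review

UoI was introduced for binary sources by Chen, Liew and Shao [2], following information-theoretic freshness measures such as that of Sun and Cyr [3]. The myopic policy appears in the simulations of [1], without a worst-case analysis.

For the age of information (AoI), Kadota *et al.* [4] proved guarantees for simple policies. Competitive ratios have been studied for adversarial channels [5] and for random update generation [6]. Tripathi and Modiano [7] bound the regret under unknown, time-varying age costs, in epochs after which the ages are reset. In these AoI models, the content of a sample says nothing about future costs.

The closest methods come from online job scheduling. Resource augmentation is due to Kalyanasundaram and Pruhs [8]. Edmonds [9] proved that equal sharing is constant-competitive for flow time at any speed above 2. Edmonds and Pruhs [10] obtained a constant ratio at constant speed for proportional sharing in broadcast scheduling. We borrow two devices from this literature: ranking outstanding work by arrival time [13], [14], and charging part of an algorithm's cost to a fraction of its own total cost [11], [12].

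The difference here is that entropy is not a count of outstanding requests. Missed uncertainty can later grow by a factor depending on $N$, and the benchmark can foresee this from its samples. As a result, no constant augmentation gives a ratio independent of $N$. We know of no earlier analysis of this question.

### B. Main Results

The scheduler has $s$ times as many channels as the optimal policy, where $s\ge3$ is an integer. Put
$$\Delta=\frac{\log N}{s^2\log s}.$$
Theorem 1 gives the following best worst-case ratios for the discounted cost, up to absolute constant factors.

| The scheduler sees | Best ratio |
|---|---|
| Current and past beliefs | $\Theta(1+\Delta)$ |
| UoIs, and treats equal current UoIs equally | $2^{\Theta(\Delta)}$ |
| Current and past UoIs | between $2^{\Omega((\Delta/\log(2+\Delta))^{1/3})}$ and $2^{O(\Delta)}$ |

In all three cases, the ratio stays bounded as $N\to\infty$ exactly when $s=\Omega(\sqrt{\log N/\log\log N})$. For fixed $s$, UoI is a much worse signal for minimizing UoI than the error probability of the most likely state, which already attains the optimal order $\log N$.

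The dependence on $N$ comes from the benchmark's use of sample values. Against policies that ignore these values, including AoI policies, polling in proportion to UoI has ratio at most $3s/(3s-8)$ for every $N$ (Proposition 1).

Section II states the problem. Section III compares proportional policies with an arbitrary benchmark, and Section IV chooses their weights. Section V proves the lower bounds. Section VI concludes.

### C. Notations

Logarithms are to base 2, except for $\ln$, and $B=\log N$. We write $H$ for Shannon entropy and $h$ for binary entropy. For a distribution $x$ on $N$ states, let
$$\eta(x)=1-\max_k x_k,\qquad g(x)=h\big(\min\{\eta(x),1/20\}\big).$$
Then
$$g(x)\le H(x)\le 4B\,g(x).\tag{1}$$
The left inequality holds because $H(x)\ge h(\min\{\eta(x),1/2\})$. For the right one, if $\eta\le1/20$, use Fano's inequality $H\le h(\eta)+\eta B$ and $h(\eta)\ge4\eta$. Otherwise use $h(1/20)>1/4$.

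## II. Problem Statement

### A. System Model

We use the model of [1]. There are $M$ independent, irreducible and aperiodic Markov chains $S_i(t)$, $t\ge1$. Each has $N\ge2$ states and an arbitrary initial law. We add a constant dummy state $S_i(0)$, regarded as delivered in slot 0.

Let $u_i(t)=1$ if source $i$ is polled in slot $t$, and $u_i(t)=0$ otherwise. The sample $S_i(t)$ is delivered at the end of the slot if $u_i(t)\gamma_i(t)=1$. The channel variables $\gamma_i(t)$ are independent Bernoulli variables with means $\rho_i\in(0,1]$.

A policy chooses its polls, possibly at random, from its *history* of polls, delivery outcomes and samples. The belief $X_i(t)$ is the law of $S_i(t)$ given the history before slot $t$, and the UoI is $H(X_i(t))$. The costs are
$$J_n=E\sum_{t=1}^n\sum_i H(X_i(t)),\qquad J_\beta=E\sum_{t\ge1}\beta^{t-1}\sum_iH(X_i(t)),$$
with $\beta\in(0,1)$. The average cost is $\limsup_n J_n/n$. Since $J_\beta=(1-\beta)\sum_n\beta^{n-1}J_n$, a ratio bound between two policies that holds for every $n$ carries over to both criteria.

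A policy with $k$ channels polls at most $k$ sources per slot. Let $J_\beta^{\rm opt}$ be the optimal discounted cost with $m$ channels and full knowledge of the model.

### B. Schedulers Without Planning

**Definition 1.** A scheduler is given $N,M,m,s,\beta$ and has $sm$ channels. It is not given the transition matrices or the $\rho_i$.

1. It is *belief-based* if it decides in slot $t$ from its history, its own randomness and the beliefs $X_i(r)$, $r\le t$.
2. It is *UoI-based* if it sees only the numbers $H(X_i(r))$ in place of the beliefs.
3. It is *symmetric* if it is UoI-based and, given its history, any two sources with the same current UoI are polled with the same probability.

For each class, take the infimum over schedulers of the supremum of $J_\beta/J_\beta^{\rm opt}$. The supremum is over $M$, the sources, their initial laws, the $\rho_i$ and $\beta$. This defines $R_{\rm bel}\le R_{\rm uoi}\le R_{\rm sym}$.

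The myopic policy with random tie-breaking is symmetric, and its ratio is infinite for every $s$, even when $N=2$. To see this, take $sm$ sources that toss a fair coin in every slot. Let the others start in the stationary law $(1/4,3/4)$ and switch very rarely. The myopic policy never polls the slow sources, while a benchmark can read each of them once. The ratio is unbounded as $M\to\infty$, with $\beta$ close enough to 1 and switching rare enough.

**Theorem 1.** There are absolute constants $c,C>0$ such that, for all $N\ge2$, $m\ge1$ and integers $s\ge3$,
$$c(1+\Delta)\le R_{\rm bel}\le C(1+\Delta),$$
$$c\,2^{c\Delta}\le R_{\rm sym}\le C\,2^{C\Delta},$$
$$R_{\rm uoi}\ge c\,2^{c(\Delta/\log(2+\Delta))^{1/3}}.$$

## III. The Proportional Policy and Its Backlog

**Definition 2 (Proportional policy).** Let $\Phi\ge0$ be a bounded function of the belief that vanishes on point masses. Put $w_i(t)=\Phi(X_i(t))$ and $W(t)=\sum_iw_i(t)$. Using fresh randomness, the $\Phi$-proportional policy polls source $i$ with probability
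$$\pi_i(t)=\min\{1,\ sm\,w_i(t)/W(t)\}.$$
It stays idle if $W(t)=0$.

This needs at most $sm$ channels. Lay intervals of lengths $\pi_i(t)$ end to end, and poll the sources whose intervals meet a uniformly shifted copy of the integers.

In this section and the next, fix a horizon $n$ and any benchmark policy with $m$ channels. Its quantities are starred. Run both policies on the same sources and the same channel variables. For a process $Y$, write $\overline Y=E\sum_{t\le n}Y(t)$.

### A. The Backlog

Let $a_i(t)$ and $b_i(t)$ be the last slots before $t$ in which source $i$ is delivered to the proportional policy and to the benchmark, respectively. Source $i$ is *behind* if $b_i(t)>a_i(t)$. Its *backlog* is
$$V_i(t)=\min_{b_i(t)\le r\le t}w_i(r)$$
if it is behind, and $V_i(t)=0$ otherwise. Call the source *light* if $sm\,w_i(t)<W(t)$, and *heavy* otherwise. A heavy source of positive weight is polled with certainty. For $K\ge1$, put
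$$V(t)=\sum_iV_i(t),\qquad Z_K(t)=\sum_{i\text{ light}}\min\{w_i(t),KV_i(t)\}.$$

The next lemma shows that inflating the backlog by $K$ costs only a factor $\sqrt K$. This is the origin of the $s^2$ in $\Delta$.

**Lemma 1.** Let $\kappa=1+\sqrt2$. For every $K\ge1$,
$$\overline{Z_K}\le\frac{\kappa\sqrt K}{s}\,\overline W,\qquad \overline V\le\frac{\kappa+1/4}{s}\,\overline W.$$

*Proof.* We may assume $\overline W>0$. Let $z_i(r)=u_i^*(r)(1-u_i(r))$. Suppose that $c_i(r)\ge0$ is determined by both histories before slot $r$ and both sets of polls in slot $r$. We claim that
$$E\sum_{t\le n}u_i(t)\mathbf 1\{i\text{ behind at }t\}\,c_i(b_i(t))\le E\sum_{r\le n}z_i(r)c_i(r).\tag{2}$$

If $i$ is behind at $t$, then $z_i(r)\gamma_i(r)=1$ for $r=b_i(t)$. Distinct deliveries made while $i$ is behind have distinct values of $b_i(t)$. So (2) holds on every path once the factors $\gamma_i(t)$ and $\gamma_i(r)$ are inserted on the left and right. Each inserted factor is independent of the rest of its term and has mean $\rho_i$. Taking expectations and dividing by $\rho_i$ proves (2).

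Let $D(r)=\sum_iz_i(r)w_i(r)$. Since $(1-\pi_i)w_i\le W/(4sm)$ and the benchmark polls at most $m$ sources, $\overline D\le\overline W/(4s)$. By (2) with $c_i=w_i$, the expected total backlog of heavy sources is at most $\overline D$. Therefore
$$\overline V\le\overline{Z_1}+\overline W/(4s).\tag{3}$$

For a source $i$ that is behind, define its rank by
$$O_i(t)=\sum_{j:\ b_j(t)\le b_i(t)}V_j(t).$$
Put $r=b_i(t)$, and let $j$ be behind at $t$. If $b_j(t)<r$, then $j$ was behind at $r$ with the same $b_j$, so $V_j(t)\le V_j(r)$. If $b_j(t)=r$, then $V_j(t)\le z_j(r)w_j(r)$. Hence $O_i(t)\le V(r)+D(r)$. Applying (2) with $c_i=V+D$ and summing over $i$ gives
$$E\sum_{t\le n}\sum_{i\text{ behind}}\pi_i(t)O_i(t)\le m(\overline V+\overline D).\tag{4}$$

Expand $Z_K(t)^2$ and order each pair of sources by $b$. Bound the later term by $w_i$ and the earlier term by $KV_j$. This gives
$$Z_K(t)^2\le2K\sum_{i\text{ light, behind}}w_i(t)O_i(t)\le\frac{2KW(t)}{sm}\sum_{i\text{ behind}}\pi_i(t)O_i(t).$$
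By the Cauchy–Schwarz inequality, (3) and (4),
$$\big(\overline{Z_K}\big)^2\le\frac{2K}{s}\,\overline W\Big(\overline{Z_1}+\frac{\overline W}{2s}\Big).$$
With $y_K=s\overline{Z_K}/\overline W$, this reads $y_K^2\le K(2y_1+1)$. The case $K=1$ gives $y_1\le\kappa$. Then $y_K^2\le K(2\kappa+1)=K\kappa^2$. The bound on $\overline V$ follows from (3). ∎

The cost of heavy sources is controlled separately.

**Lemma 2.** For any two policies and every source $i$,
$$E\sum_{t\le n}u_i(t)H(X_i(t))\le E\sum_{t\le n}H(X_i^*(t)).$$

*Proof.* See Appendix I. ∎

### B. The Single Source Problem

Fix a source $i$ and a slot $t$, and drop the index $i$. Let $\mathcal A_r$ be generated by $S(0),\dots,S(r)$, the entire paths of the other sources, all channel variables and the random seeds of both policies. Either policy can be simulated from $\mathcal A_r$ up to its first delivery from this source after slot $r$. This gives the following fact.

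**(F)** For $r\le t$, the event that a policy has no delivery from this source in slots $r+1,\dots,t-1$ belongs to $\mathcal A_r$. On this event, its history before slot $t$ is determined by $\mathcal A_r$.

Now fix a history $f$ of the proportional policy before slot $t$, and write $a=a(t)$ and $b=b(t)$. The history determines $a$, but not $b$. By (F), given $f$, the source evolves from slot $a$ as the Markov chain started at the delivered sample.

For $a\le r\le t$, let $x^r$ be the law of $S(r)$ given $f$. Thus $x^a$ is a point mass, and $x^r=X(r)$ for $r>a$. Let $P^r_k$ be the law of $S(t)$ given $S(r)=k$. Define
$$G(r)=\sum_kx^r_kH(P^r_k),\qquad q(r)=P[b>r\mid f],\qquad L=E\big[-\log X^*(t)_{S(t)}\,\big|\,f\big].$$
The quantity $L$ is the conditional log-loss of the benchmark. Its mean over $f$ is $E\,H(X^*(t))$.

**Lemma 3.** The function $G$ is nonincreasing. For $a\le r\le t$:

1. $H(x^t)\le H(x^r)+G(r)$.
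2. $G(r)\le L+Bq(r)$.
3. If $q(r)\le0.9$ and $\eta(x^r)\le1/20$, then $G(r)\le20L+B\eta(x^r)$.
4. If $q(r)\le0.9$, then $g(x^t)\le g(x^r)+20L$.

*Proof.* Given $f$, $G(r)$ is the conditional entropy of $S(t)$ given $S(r)$. Monotonicity follows from data processing, and statement 1 from the chain rule.

By (F), on $\{b\le r\}$ the belief $X^*(t)$ is determined by $\mathcal A_r$. Given $\mathcal A_r$, the state $S(t)$ has law $P^r_{S(r)}$. Gibbs' inequality and the nonnegativity of the log-loss give
$$L\ge E\big[\mathbf 1\{b\le r\}\,H(P^r_{S(r)})\,\big|\,f\big].\tag{5}$$
Statement 2 follows because $H\le B$.

Under the hypotheses of statement 3, let $k$ be the mode of $x^r$. Then $P[S(r)=k,\ b\le r\mid f]\ge0.95-0.9$, so (5) gives $H(P^r_k)\le20L$. The other states contribute at most $B\eta(x^r)$ to $G(r)$. This proves statement 3.

Statement 4 is trivial if $\eta(x^r)>1/20$, since $g(x^r)$ is then maximal. Otherwise $\eta(x^t)\le\eta(x^r)+\eta(P^r_k)$. The map $z\mapsto h(\min\{z,1/20\})$ is nondecreasing and subadditive. Hence $g(x^t)\le g(x^r)+g(P^r_k)\le g(x^r)+20L$. ∎

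For $\theta\in(0,1)$, the set $I_\theta=\{r\in[a,t]:q(r)\le\theta\}$ is an interval ending at $t$. Let $r_\theta$ be the earliest minimizer of $\Phi(x^r)$ on $I_\theta$, and put $v_\theta=\Phi(x^{r_\theta})$. The intervals are nested, so $r_{0.9}\le r_\theta$ for $\theta\le0.9$.

**Lemma 4.** Let $\Phi\le c_0H$.

1. If $s\ge3$ and $\Phi(x^t)\le c_1L+1.1\,v_{0.9}$ for all $i,t,f$, then $\overline W\le17(c_0+c_1)J_n^*$.
2. Let $s\ge200$, $\theta=10/s$ and $K=\theta^{-2}$. If $\Phi(x^t)\le c_1L+v_\theta+Kv_{0.9}$ for all $i,t,f$, then $\overline W\le2.1(c_0+c_1)J_n^*$.

*Proof.* We first show that $P[V_i(t)\ge v_\theta\mid f]\ge\theta$ for every $\theta\in(0,1)$. Let $r_0=\min I_\theta$. If $r_0=a$, then $v_\theta=0$. Otherwise $P[b\ge r_0\mid f]=q(r_0-1)>\theta$. On the event $b\ge r_0$, the source is behind and $[b,t]\subseteq I_\theta$, so $V_i(t)\ge v_\theta$.

Both $w_i(t)$ and lightness are determined by $f$. Lemma 1 therefore gives, for all $K\ge1$ and $\theta\in(0,1)$,
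$$E\sum_{t\le n}\sum_{i\text{ light}}\min\{w_i(t),Kv_\theta\}\le\frac{\overline{Z_K}}{\theta}\le\frac{\kappa\sqrt K}{\theta s}\,\overline W.\tag{6}$$

In either hypothesis, each term containing a $v$ may be replaced by its minimum with $w_i(t)=\Phi(x^t)$. Sum over light sources and apply (6). The terms $c_1L$ contribute at most $c_1J_n^*$. Heavy sources contribute at most $c_0J_n^*$, by Lemma 2. Thus
$$\overline W\le(c_0+c_1)J_n^*+\alpha\overline W.$$
In case 1, $\alpha\le\kappa\sqrt{1.1}/2.7<0.94$. In case 2, $\alpha=\kappa(1/10+1/9)<0.51$. ∎

## IV. Choice of the Weight Function

A UoI-based policy should discount increases of entropy that may only be the growth of something missed earlier. The following function does this.

**Lemma 5.** For $K\ge400$, there is a nondecreasing subadditive function $\varphi$ on $[0,\infty)$ such that
$$N^{-3/(K\ln K)}\,u\le\varphi(u)\le u\quad\text{for } u\ge0,$$
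$$\varphi(Bp)\le K\varphi\big(p\log(1/p)\big)\quad\text{for }0\le p\le K^{-1/2}.$$

*Proof.* An explicit $\varphi$ is given in Appendix II. ∎

**Theorem 2.** Let $K=(s/10)^2$ and, for $s\ge200$, let $\Lambda=\max\{1,\,2B/(K\log K)\}$. For every horizon $n$ and every benchmark with $m$ channels, the $\Phi$-proportional policy with $sm$ channels satisfies $J_n\le R\,J_n^*$ in each of the following cases.

| Case | Condition | $\Phi$ | $R$ |
|---|---|---|---|
| (a) | $s\ge3$ | $g$ | $1428\log N$ |
| (b) | $s\ge3$ | $\min\{H,N^{-10}\}$ | $357N^{10}\log N$ |
| (c) | $s\ge200$ | $g+H/\Lambda$ | $89\Lambda$ |
| (d) | $s\ge200$ | $\varphi(H)$ | $45N^{3/(K\ln K)}$ |
| (e) | $s\ge200$, $\Lambda=1$ | $H$ | $45$ |

*Proof.* In each case, we check the hypothesis of Lemma 4 and then bound $H$ by a multiple of $\Phi$. Write $r=r_{0.9}$.

(a) Statement 4 of Lemma 3 gives $\Phi(x^t)\le20L+v_{0.9}$. Hence $\overline W\le357J_n^*$, and (1) finishes the proof.

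(b) If $H(x^r)\ge N^{-10}$, then $\Phi(x^t)\le v_{0.9}$. Otherwise (1) shows that $\eta=\eta(x^r)$ satisfies $\eta\le h(\eta)\le H(x^r)<N^{-10}$. Thus $10B\eta\le\eta\log(1/\eta)\le H(x^r)$. Statements 1 and 3 of Lemma 3 give $H(x^t)\le20L+1.1v_{0.9}$. Again $\overline W\le357J_n^*$, and $H\le BN^{10}\Phi$.

For the remaining cases, let $\theta=10/s\le1/20$, $r'=r_\theta$ and $p=\min\{\theta,\eta(x^r)\}$. We have
$$H(x^t)\le20L+H(x^{r'})+Bp,\qquad p\log(1/p)\le g(x^r)\le H(x^r).\tag{7}$$
For the first inequality, apply statement 1 of Lemma 3 at $r'$. If $p=\theta$, bound $G(r')$ by statement 2. Otherwise use $G(r')\le G(r)$ and statement 3. The second inequality holds because $p\le\min\{\eta(x^r),1/20\}$. Since $p\le K^{-1/2}$, it also gives
$$Bp/\Lambda\le K\,g(x^r).\tag{8}$$

(c) Divide the first inequality of (7) by $\Lambda$, use (8), and add statement 4 of Lemma 3 at $r'$. This gives $\Phi(x^t)\le40L+v_\theta+Kv_{0.9}$. Here $\Phi\le2H$ and $H\le\Lambda\Phi$.

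(d) Apply $\varphi$ to (7). By Lemma 5,
$$\Phi(x^t)\le20L+v_\theta+\varphi(Bp)\le20L+v_\theta+Kv_{0.9}.$$
Here $\Phi\le H\le N^{3/(K\ln K)}\Phi$.

(e) Inequalities (7) and (8) give $\Phi(x^t)\le20L+v_\theta+Kv_{0.9}$ directly. ∎

The policies in (b), (d) and (e) are symmetric. For $s<200$, we have $B=O(\Delta)$. For $s\ge200$, we have $B/(K\log K)=O(\Delta)$. The upper bounds of Theorem 1 follow.

Call a benchmark *value-blind* if its polls do not depend on the values of its samples. It may use the model, the time and all delivery outcomes.

**Proposition 1.** For $s\ge3$, the $H$-proportional policy with $sm$ channels satisfies $J_n\le\frac{3s}{3s-8}J_n^*$ against every value-blind benchmark with $m$ channels.

*Proof.* Now $b$ is determined by $\mathcal A_0$. Conditioning on $b$ as well as $f$ therefore leaves the laws $x^r$ unchanged. Choose $r\in[\max\{a,b\},t]$ to minimize $H(x^r)$, so that $H(x^r)=V_i(t)$. The argument for (5) bounds $G(r)$ by the benchmark's expected log-loss given $(f,b)$. Statement 1 of Lemma 3 then gives $\overline W\le J_n^*+\overline V$. Apply Lemma 1 and $\kappa+1/4<8/3$. ∎

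These proofs do not use irreducibility, aperiodicity or time-homogeneity. They apply as well when the transition matrices vary with time and are revealed one slot at a time.

## V. Lower Bounds

We construct a random instance and compare expected costs, following Yao's averaging principle [15]. A lower bound on the ratio of the expectations holds for at least one realization. All channels in this section are reliable.

### A. A Family of Sources

Let $\nu=\lfloor B/2\rfloor$. Take integers $Q\ge1$ and $A\ge4$, a number $\Gamma\ge2$, and an integer $\ell\ge\Gamma^Q$ with
$$37\ell^2A^Q\le2^\nu.\tag{9}$$
Take also biases $p_0,\dots,p_{Q-1}\in(0,1/A]$ and numbers $h_0,\dots,h_Q$ such that, for $0\le j<Q$,
$$h_j=h(p_j),\qquad h_{j+1}=h(p_j)+\nu p_j\ge\Gamma A^2h_j.\tag{10}$$
These parameters are chosen in Section V-D.

Time is divided into phases $0,\dots,Q$. Phase $j$ has $3n_j$ rounds of $3\ell$ slots, where $n_j=\ell A^{Q-j}$. Put
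$$d_j=9\ell n_j,\qquad M_j=A\ell m\,n_j,\qquad C_j=M_jd_jh_j,\qquad\varepsilon=9s/A.$$
Then $C_{j+1}\ge\Gamma C_j$. Phase $j$ has $d_j$ slots, and a scheduler makes at most $smd_j=\varepsilon M_j$ polls in it. Let $n=\sum_jd_j\le18\ell^2A^Q$ and $\beta=1-1/(2n)$. Then $\beta^{t-1}\ge1/2$ for $t\le n$.

There are $M=M_0$ sources. Their *roles* are drawn independently in advance, as follows. Every source belongs to $\mathcal S_0$. A source in $\mathcal S_j$ receives a *release round*, uniform among the first $2n_j$ rounds of phase $j$. It is *early* if this is one of the first $n_j$ rounds, and *late* otherwise. If $j<Q$, a late source *survives* into $\mathcal S_{j+1}$ with probability $2/A$. No other source survives. Thus $E|\mathcal S_j|=M_j$.

A source carries a value in $\{0,\dots,2^\nu\}$, initially 0. In the first slot of its release round in phase $j$, one of two things happens.

- If $j=0$ or the source survives, its value is replaced by a fresh Bernoulli$(p_j)$ bit.
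- Otherwise, a zero value stays zero, and a nonzero value is replaced by a uniform element of $\{1,\dots,2^\nu\}$.

A source that does not survive phase $j$ is reset to 0 when the phase ends. Values do not change at other times.

In the first case, the UoI after release is $h_j$. By (10), it is also $h_j$ in the second case, unless the previous bit has been read.

To obtain a homogeneous chain, use the states (slot, value) for slots $1,\dots,n$. Add a rest state and enough unused states to reach $N$, which is possible by (9). The states of slot $n$ and the unused states move to the rest state. The rest state jumps to a uniform state with probability $\delta>0$ and otherwise stays. This chain is irreducible and aperiodic.

For $t>n$, we have $E\,H(X_i(t))\le H(S_i(t))\to0$ as $\delta\to0$. By dominated convergence, we can fix $\delta$ so that the discounted cost after slot $n$ is at most $C_Q\Gamma^{-Q}$ under every policy.

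### B. The Cost of a Planner

**Lemma 6.** Averaged over the roles, $E\,J_\beta^{\rm opt}\le12\,C_Q\Gamma^{-Q}$.

*Proof.* In each round, the planner polls sources released in that round, as far as its $3\ell m$ polls allow. It polls the survivors and the non-survivors whose previous bit it has read as 1.

Say that a source *requests* a round if it is released there and either survives or has previous bit 1. The expected number of requests for a round of phase $j$ is at most
$$\frac{M_j}{2n_j}\Big(\frac2A+\frac1A\Big)=\frac{3\ell m}2.$$
Fix a source. Call a round *overloaded* if at least $3\ell m$ other sources request it. This event is independent of the fixed source. By Chebyshev's inequality, it has probability at most $1/\ell$.

Phase 0 costs at most $C_0$. In phase $j\ge1$, only sources in $\mathcal S_j$ have positive UoI. Let such a source have previous bit $\xi$. Its UoI is at most $h_j+\nu\xi$ throughout the phase, and this bound has mean at most $2h_j$. If neither of its release rounds in phases $j-1$ and $j$ is overloaded, its UoI in phase $j$ vanishes outside the release round. Its expected cost in the phase is therefore at most
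$$2h_j\,(3\ell+2d_j/\ell)\le5h_jd_j/\ell.$$
The expected cost up to slot $n$ is at most $C_0+10C_Q/\ell\le11C_Q\Gamma^{-Q}$. Adding the cost after slot $n$ proves the lemma. ∎

### C. The Cost Without Planning

**Lemma 7.** Let $A=54sQ$. Every UoI-based scheduler has $E\,J_\beta\ge C_Q/12$. If $Q=1$, the same holds for every belief-based scheduler.

*Proof.* Fix a source $i$ and a phase $j<Q$. Condition on the scheduler's seed, on the roles and paths of the other sources, on $i\in\mathcal S_j$, and on the release rounds of $i$ in phases $0,\dots,j$.

Up to the end of phase $j$, these data determine the UoI of $i$ for as long as it has not been polled. It is 0 before the first release, and $h_k$ from the release in phase $k$ until the next one. For $j=0$, they also determine its belief. The data therefore determine whether $i$ is first polled in phase $j$. Given the same data, the probability that $i\in\mathcal S_Q$ is at most $2A^{j-Q}$.

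Summing over $i$, the expected number of sources in $\mathcal S_Q$ first polled in phase $j$ is at most $2A^{j-Q}\varepsilon M_j=2\varepsilon M_Q$. Phase $Q$ adds at most $\varepsilon M_Q$. Since $(2Q+1)\varepsilon\le1/2$, on average at least $M_Q/2$ sources in $\mathcal S_Q$ are never polled up to slot $n$.

Each of them has UoI $h_Q$ throughout the last third of phase $Q$. They cost at least $C_Q/6$ in expectation, and discounting loses at most a factor 2. ∎

In Lemma 7, $A$ grows with $Q$ because a scheduler can remember and follow a source once it has polled it. A symmetric scheduler cannot do so.

**Lemma 8.** Let $A=1440s$. Every symmetric scheduler has $E\,J_\beta\ge2^{-Q}C_Q/24$.

*Proof.* Here $\varepsilon=1/160$. Call the roles *typical* if, for all $j$, the set $\mathcal S_j$ has at most $2M_j$ members and at least $0.4M_j$ early members. By Chebyshev's inequality, this fails with probability at most $\sum_j51/M_j<1/2$. Fix typical roles.

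Call phase $j\ge1$ *covered* if at most $M_j/10$ members of $\mathcal S_j$ were polled in phase $j-1$ at or after their release. Call phase 0 covered as well.

Suppose phase $j$ is covered. In every slot after its first $n_j$ rounds, at least $(0.4-0.1-\varepsilon)M_j\ge M_j/4$ early sources have UoI exactly $h_j$. By symmetry, each source with this UoI is polled in such a slot with conditional probability at most $4sm/M_j$.

A survivor is late, and its UoI equals $h_j$ from its release until it is polled. So it is polled in phase $j$, at or after its release, with probability at most $4\varepsilon$. The expected number of such survivors is at most $8\varepsilon M_{j+1}=M_{j+1}/20$. By Markov's inequality, phase $j+1$ is covered with conditional probability at least $1/2$.

With probability at least $2^{-Q-1}$, the roles are typical and phase $Q$ is covered. The last two thirds of that phase then cost at least $C_Q/6$ before discounting. ∎

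### D. Proof of the Lower Bounds in Theorem 1

**Lemma 9.** Let $F=4A^2$. If $\nu\ge4FQ\log(1+4F)$, then (9) and (10) can be satisfied with $\Gamma=4$ and $\ell=4^Q$.

*Proof.* See Appendix III. ∎

All three ratios are at least 1, since all policies have the same cost on i.i.d. uniform sources. We may therefore assume that $\Delta$ exceeds a large absolute constant.

For $R_{\rm bel}$, take $Q=1$, $A=54s$, $p_0=1/A$, and
$$\Gamma=\frac{\nu}{A^2\log(3A)}\ge2,\qquad\ell=\lceil\Gamma\rceil.$$
Condition (10) follows from $h(p)\le p\log(3/p)$. Condition (9) holds because $\ell,A\le\nu$ and $37\nu^3\le2^\nu$. Lemmas 6 and 7 give $R_{\rm bel}\ge\Gamma/144=\Omega(\Delta)$.

For $R_{\rm sym}$, take $A=1440s$ and the largest $Q$ allowed by Lemma 9. Then $Q=\Omega(\Delta)$. Lemmas 6 and 8 give $R_{\rm sym}\ge2^Q/288$.

For $R_{\rm uoi}$, take $A=54sQ$. Now
$$4FQ\log(1+4F)=O\big(s^2\log s\cdot Q^3\log(2+Q)\big).$$
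So Lemma 9 allows $Q=\Omega((\Delta/\log(2+\Delta))^{1/3})$. Lemmas 6 and 7 give $R_{\rm uoi}\ge4^Q/144$. ∎

## VI. Conclusion

This paper measured the cost of UoI scheduling without planning, for a scheduler with $s\ge3$ times the channels of the optimal policy. For the discounted cost, the best ratio is linear in $\Delta=\log N/(s^2\log s)$ when the beliefs are visible. It is exponential in $\Delta$ for symmetric UoI-based schedulers. Memoryless proportional policies attain both orders.

The constants are not optimized, and the lower bounds become nontrivial only for very large state spaces. Three questions remain open: the exact growth of $R_{\rm uoi}$, the cases $s\in\{1,2\}$, and lower bounds for the average cost. The construction in Section V relies on synchronized initial states, so it does not settle the last question.

## Appendix I: Proof of Lemma 2

Fix source $i$ and condition on $\mathcal A_0$. For a given policy, let $Y_t=S_i(t)$ if that sample is delivered, and let $Y_t$ be blank otherwise. Whether it is delivered is determined by $\mathcal A_0$ and $Y_1,\dots,Y_{t-1}$. By (F), the law of $S_i(t)$ given these data is $X_i(t)$. The chain rule gives
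$$H(Y_1,\dots,Y_n\mid\mathcal A_0)=E\sum_{t\le n}u_i(t)\gamma_i(t)H(X_i(t))=\rho_i\,E\sum_{t\le n}u_i(t)H(X_i(t)).$$

Let $Y^\circ$ and $X_i^\circ$ belong to the policy that polls source $i$ in every slot. Given $\mathcal A_0$, any policy's observations up to a slot are a function of $Y^\circ$ up to that slot. Applying the identity to both $Y$ and $Y^\circ$ therefore gives
$$E\sum_{t\le n}u_i(t)H(X_i(t))\le E\sum_{t\le n}H(X_i^\circ(t)).$$
The benchmark's observations are also a function of $Y^\circ$. Since conditioning reduces entropy, $E\,H(X_i^\circ(t))\le E\,H(X_i^*(t))$ for every $t$. ∎

## Appendix II: Proof of Lemma 5

Let $y=B/K$. Define $\varphi(0)=0$ and
$$\sigma(z)=\min\Big\{1,\frac{\max\{0,\log(3y/z)\}}{\log K}\Big\},\qquad\psi(x)=\int_{\max\{x,0\}}^\infty\sigma(z)\,dz,\qquad\varphi(u)=u\,2^{-\psi(\log(B/u))}.$$

Since $0\le\sigma\le1$, the function $\varphi(u)$ is nondecreasing and $\varphi(u)/u$ is nonincreasing. Hence $\varphi$ is subadditive and $\varphi(Ku)\le K\varphi(u)$. The two bounds on $\varphi(u)$ follow from
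$$0\le\psi\le\frac1{\log K}\int_0^{3y}\log\frac{3y}z\,dz=\frac{3B}{K\ln K}.$$

The last claim is trivial for $p=0$. Let $0<p\le K^{-1/2}$ and $x=\log(1/p)$, so that $\log K\le2x$. If $x\ge y$, then $\varphi(Bp)\le\varphi(Kpx)\le K\varphi(px)$. Otherwise put $d=\log(y/x)>0$. Then
$$\frac{\varphi(Bp)}{\varphi(px)}=K\,2^{d-I},\qquad I=\int_x^{x+d+\log K}\sigma(z)\,dz.$$
It remains to show that $I\ge d$.

If $d\le\log K$, then $\sigma\ge d/\log K$ on $[x,x+\log K]\subseteq[x,3x]$. Thus $I\ge d$.

If $d=\log K+d'$ with $d'>0$, then
$$x+d\le3x+d'\le3x\,2^{d'}=3y/K,$$
where we used $3x\ln2\ge1$. So $\sigma=1$ on $[x,x+d]$, and again $I\ge d$. ∎

## Appendix III: Proof of Lemma 9

Condition (9) reads $37(16A)^Q\le2^\nu$. It follows from $2^\nu\ge(16A^2)^{4FQ}$.

Let $y=\nu/(4F)$, so that $y\ge Q\log(1+4F)$. Set $p_{Q-1}=2^{-y}\le1/A$. Going backward, let $p_j\in(0,p_{j+1})$ solve $h(p_j)+\nu p_j=h(p_{j+1})$. Define the $h_j$ by the equalities in (10).

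Since $h(p_j)\ge yp_j$, we have $h_{j+1}\le(1+4F)h_j$. Therefore
$$h_0\ge2^{-y}(1+4F)^{1-Q}\ge(1+4F)\,2^{-2y}.$$
The bound $h(p)\le2\sqrt p$ gives $p_j\ge p_0\ge h_0^2/4\ge3\cdot2^{-4y}$. Consequently,
$$h_j\le p_j\log(3/p_j)\le4yp_j=\nu p_j/F\le h_{j+1}/F.$$
This is the inequality in (10) with $\Gamma=4$. ∎

## References

[1] G. Chen and S. C. Liew, "An index policy for minimizing the uncertainty-of-information of Markov sources," arXiv:2212.02752.

[2] G. Chen, S. C. Liew, and Y. Shao, "Uncertainty-of-information scheduling: A restless multiarmed bandit framework," *IEEE Trans. Inf. Theory*, vol. 68, no. 9, 2022.

[3] Y. Sun and B. Cyr, "Information aging through queues: A mutual information perspective," in *Proc. IEEE SPAWC*, 2018.

[4] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018.

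[5] S. Banerjee, R. Bhattacharjee, and A. Sinha, "Fundamental limits of age-of-information in stationary and non-stationary environments," arXiv:2001.05471.

[6] K. Saurav and R. Vaze, "Scheduling to minimize age of information with multiple sources," arXiv:2204.02953.

[7] V. Tripathi and E. Modiano, "An online learning approach to optimizing time-varying costs of AoI," in *Proc. ACM MobiHoc*, 2021.

[8] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, 2000.

[9] J. Edmonds, "Scheduling in the dark," *Theoret. Comput. Sci.*, 2000.

[10] J. Edmonds and K. Pruhs, "Multicast pull scheduling: When fairness is fine," *Algorithmica*, 2003.

[11] J. Edmonds and K. Pruhs, "A maiden analysis of longest wait first," *ACM Trans. Algorithms*, 2005.

[12] C. Chekuri, S. Im, and B. Moseley, "Longest wait first for broadcast scheduling," arXiv:0906.2395.

[13] J. Edmonds and K. Pruhs, "Scalably scheduling processes with arbitrary speedup curves," *ACM Trans. Algorithms*, 2012.

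[14] N. Bansal, R. Krishnaswamy, and V. Nagarajan, "Better scalable algorithms for broadcast scheduling," *ACM Trans. Algorithms*, 2014.

[15] A. C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *Proc. IEEE FOCS*, 1977.
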